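\documentclass[a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\pow}[1]{{\sf pow}\,#1}
\newcommand{\uce}[1]{{\sf uce}\,#1}
\newcommand{\closure}[1]{\langle#1\rangle}
\newcommand{\cnt}[2]{\#_{#1}#2}
\newcommand{\val}{{\sf val}}
\newcommand{\inn}{{\sf in}}
\newcommand{\out}{{\sf out}}

\title{Reducing Frankl's Conjecture to Any Non-FC Configuration, and
Classifying FC-families of Triples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Frankl's conjecture asserts that a finite union-closed family with a
nonempty member has an element lying in at least half of its sets. The
method of weights proves the conjecture for all families that contain
certain configurations, called FC-families. We show that for every other
configuration, the conjecture for families containing it is equivalent to
the whole conjecture. In particular, it suffices to prove Frankl's
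conjecture for families that contain a three-element set. We then decide,
without a computer, on which side of this dichotomy each family of
three-element sets lies: it is an FC-family exactly when it contains one
of seventeen explicit families. For $k$-element sets with $k\ge4$ we prove
that no such finite list exists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many computer-assisted proofs in combinatorics begin by collecting small
configurations that a counterexample cannot contain. Each configuration is
excluded by a finite test. Two questions then arise. Does the test find
every configuration that can be excluded? And can the collection ever be
finished?

We answer both questions for Frankl's conjecture, according to which every
finite union-closed family with a nonempty member has an \emph{abundant}
element, one that lies in at least half of the sets. The conjecture is
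known for families on at most 12 elements \cite{vz}. Gilmer \cite{gilmer}
proved it with a positive constant in place of $1/2$, and later work has
raised the constant above $0.38$ (see, e.g., \cite{jiang}).

A family $F_c$ is an \emph{FC-family} if every union-closed $F\supseteq
F_c$ has an abundant element in $\bigcup F_c$. Poonen \cite{poonen} showed
that this can be tested by weight functions. Mari\'c, \v Zivkovi\'c and
Vu\v ckovi\'c \cite{mzv}, who formalized the weight method, use a wider
definition, in which the abundant element may lie anywhere. We call this a
\emph{weak FC-family}. The wider notion is the one that matters when a
search for counterexamples is pruned, but for it weights give only a
sufficient condition. For example, a single three-element set fails the
weight test, and it is open whether it is a weak FC-family.

\paragraph{Related work.}
Sarvate and Renaud \cite{sr} found a union-closed family with a
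three-element member none of whose elements is abundant. FC-families of
three-element sets were found by Poonen \cite{poonen}, Vaughan
\cite{vaughan1,vaughan2} and Morris \cite{morris}, and in \cite{mzv},
where any four such sets on seven elements are shown to suffice. All
FC-families on six elements are classified in \cite{mvz6}. The closest
work to our classification is that of Pulaj \cite{pulaj1,pulaj2}. He used
exact integer programming on up to ten elements, and proved Morris's
conjecture that any $\lfloor n/2\rfloor+1$ three-element subsets of an
$n$-element set form an FC-family ($n\ge4$).

\smallskip
Our main contribution is that no further configuration can be excluded
without proving the conjecture itself. \emph{If $F_c$ fails the weight
test, then $F_c$ is a weak FC-family if and only if Frankl's conjecture is
true} (Theorem \ref{thm:complete}). This follows from an unconditional
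formula. The best frequency that can be guaranteed in union-closed
families containing $F_c$ is the larger of two numbers: the best frequency
guaranteed in all union-closed families, and the value of a finite linear
program (Theorem \ref{thm:formula}).

The second contribution is the complete list of minimal FC-families of
three-element sets, on any number of elements (Theorem
\ref{thm:triples}). It has seventeen entries. Fifteen of them are
FC-families by the results cited above. What is new is the completeness of
the list, two entries on ten and eleven elements that we have not found in
the literature, and a common proof that needs no computer. Finally, for
each $k\ge4$ there are infinitely many minimal FC-families of $k$-element
sets (Theorem \ref{thm:infinite}).

\paragraph{Background and notation.}
Sets and families are finite, and our notation mostly follows \cite{mzv}.
The power set of $V$ is $\pow{V}$, and $\cnt{a}{F}$ counts the members of
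$F$ containing $a$. We write $X+a$ and $X-a$ for adding and removing an
element, and $x^+$ for $\max(x,0)$. A \emph{triple} is a three-element
set. A \emph{configuration} is a family $F_c$ with nonempty union.
Throughout, $V=\bigcup F_c$ and $n=|V|$.

\paragraph{Outline.}
Section \ref{sec:frankl} recalls the weight method, and Section
\ref{sec:reduction} proves the reduction. Section \ref{sec:check} gives
conditions for checking weights by hand. Section \ref{sec:uniform} applies
them to $k$-element sets, and Section \ref{sec:triples} to triples.
Section \ref{sec:concl} concludes.

\section{Frankl's Families}
\label{sec:frankl}

\subsection{Union Closed Families}

\begin{definition}
A family $F$ is \emph{union closed} if $A\cup B\in F$ for all $A,B\in F$.
The least union-closed family containing $F_c$ is $\closure{F_c}$. A
\emph{union closed extension} of $F_c$ is a union-closed family
$B\subseteq\pow{V}$ such that $X\cup A\in B$ for all $X\in B$ and $A\in
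F_c$. The set of all nonempty union closed extensions is $\uce{F_c}$.
\end{definition}

\subsection{Frankl's Condition}

\begin{definition}
The \emph{frequency} of $a$ in a nonempty family $F$ is
$\varphi_a(F)=\cnt{a}{F}/|F|$. If $\bigcup F\ne\emptyset$, put
$\varphi(F)=\max_a\varphi_a(F)$, and call $F$ \emph{Frankl's} if
$\varphi(F)\ge1/2$. Let
\begin{align*}
\gamma&=\inf\{\varphi(F) : F\text{ union closed},\ \textstyle\bigcup F\ne\emptyset\},\\
\gamma(F_c)&=\inf\{\varphi(F) : F\text{ union closed},\ F\supseteq F_c\}.
\end{align*}
\end{definition}

Thus Frankl's conjecture says that $\gamma=1/2$, and $F_c$ is a weak
FC-family exactly when $\gamma(F_c)\ge1/2$. A family that contains an
FC-family is itself an FC-family. An FC-family is \emph{minimal} if no
proper subfamily of it is an FC-family.

\subsection{Weight Functions and Shares}

\begin{definition}
A \emph{weight function} is a function $w:V\to\mathbb{R}_{\ge0}$ that is
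not identically zero. Put $w(X)=\sum_{a\in X}w(a)$. The \emph{share} of
$B\subseteq\pow{V}$ is
\[
\bar w(B)=\sum_{X\in B}\bigl(2w(X)-w(V)\bigr)
=\sum_{a\in V}w(a)\bigl(2\,\cnt{a}{B}-|B|\bigr).
\]
We say that $w$ \emph{certifies} $F_c$ if $\bar w(B)\ge0$ for all
$B\in\uce{F_c}$.

Let $Q$ be the convex hull of the vectors $(\varphi_a(B))_{a\in V}$ for
$B\in\uce{F_c}$. The \emph{local constant} of $F_c$ is
$\lambda(F_c)=\min_{x\in Q}\max_{a\in V}x_a$.
\end{definition}

The local constant is the value of a rational linear program. The next
proposition restates the standard argument of \cite{poonen}.

\begin{proposition}
\label{prop:local}
(i) Every union-closed $F\supseteq F_c$ has an element $a\in V$ with
$\varphi_a(F)\ge\lambda(F_c)$.
(ii) Some weight function certifies $F_c$ if and only if
$\lambda(F_c)\ge1/2$.
\end{proposition}
\begin{proof}
For $K$ disjoint from $V$, the family $\{X\subseteq V: X\cup K\in F\}$ is
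empty or belongs to $\uce{F_c}$. The vector $(\varphi_a(F))_{a\in V}$ is a
weighted average of the frequency vectors of these families, so it lies in
$Q$. This gives (i). By the minimax theorem,
$\lambda(F_c)=\max_w\min_B\sum_a w(a)\varphi_a(B)$, where $w(V)=1$ and
$B\in\uce{F_c}$. This gives (ii). \qed
\end{proof}

\begin{example}
\label{ex:49}
A single triple has local constant $4/9$ (cf.~\cite{wojcik}). Indeed, an
extension $B$ contains the triple, and if it contains $s$ singletons then
it contains at least $\binom s2$ pairs. Hence
\[
\sum_{X\in B}(3|X|-4)\ \ge\ 5-4-s+s(s-1)=(s-1)^2\ \ge\ 0,
\]
so the three frequencies average at least $4/9$. Averaging the three
extensions of the form $\{\emptyset,\{a\},\{a,b,c\}\}$ gives equality.
\end{example}

\section{Reduction to a Non-FC Configuration}
\label{sec:reduction}

When no certifying weights exist, Poonen \cite{poonen} combines several
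extensions into one family in which no element of $V$ is abundant. The
extensions are kept apart by new elements, and these are abundant. We
follow the same plan, but take the new elements from copies of an
arbitrary union-closed family $C$, in a way that hardly raises their
frequencies.

\begin{definition}
For a union-closed family $C$, let $C^t$ consist of all unions of one
member from each of $t$ copies of $C$ on disjoint ground sets.
\end{definition}

The family $C^t$ is union closed and has $|C|^t$ members. Each element has
the same frequency in $C^t$ as in its copy of $C$.

\begin{lemma}
\label{lem:transfer}
Let $F_c$ be a configuration, let $C$ be union closed with $|C|\ge2$, and
let $\varepsilon>0$ and $\ell\in\mathbb{N}$. There is a union-closed family
$F\supseteq F_c$ such that
\begin{enumerate}
\item $\varphi_a(F)\le\lambda(F_c)+\varepsilon$ for every $a\in V$;
\item $\varphi_a(F)\le\varphi(C)+\varepsilon$ for every $a\notin V$;
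\item every member of $F$ outside $\closure{F_c}$ has more than $\ell$
elements.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimum defining $\lambda(F_c)$ is attained by a convex combination
with rational coefficients $p_B$. List each $B\in\uce{F_c}$ a number of
times proportional to $p_B/|B|$. The resulting list $B_1,\dots,B_m$
satisfies
\begin{equation}
\label{eq:list}
\sum_{i=1}^m\cnt{a}{B_i}\le\lambda(F_c)\,M\quad(a\in V),
\qquad\text{where } M=\sum_{i=1}^m|B_i|.
\end{equation}
Repeating the whole list preserves (\ref{eq:list}), so we may assume that
$m\ge2$ and $2^n/m\le\varepsilon/2$. From now on $m$ is fixed.

Take $t>\ell$ and put $N=|C|^t$. Let $D_1,\dots,D_m$ be copies of $C^t$
whose ground sets $U_i=\bigcup D_i$ are disjoint from each other and from
$V$. Note that $U_i\in D_i$ and $|U_i|\ge t$. For a set
$Y=Y_1\cup\dots\cup Y_m$ with $Y_i\in D_i$, put $I(Y)=\{i:Y_i=U_i\}$. Let
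$F$ consist of the sets of the following three kinds:
\begin{itemize}
\item[(a)] the members of $\closure{F_c}$;
\item[(b)] the sets $X\cup Y$ with $I(Y)=\{i\}$ and $X\in B_i$, for some
$i$;
\item[(c)] the sets $X\cup Y$ with $|I(Y)|\ge2$ and $X\subseteq V$.
\end{itemize}
A set of kind (b) or (c) contains some $U_i$, which proves the third
claim.

We check that $F$ is union closed. Taking the union with a member of
$\closure{F_c}$ preserves each kind, because $B_i\in\uce{F_c}$. Now let
$X\cup Y$ and $X'\cup Y'$ be of kind (b) or (c). The $D_i$ are union
closed, and $I(Y\cup Y')\supseteq I(Y)\cup I(Y')$. If $|I(Y\cup Y')|\ge2$,
the union is of kind (c). Otherwise $I(Y)=I(Y')=I(Y\cup Y')=\{i\}$ for some
$i$. Then $X,X'\in B_i$, so $X\cup X'\in B_i$ and the union is of kind (b).

There are exactly $M(N-1)^{m-1}$ sets of kind (b), and at most
$2^n\bigl(1+\binom m2N^{m-2}\bigr)$ other sets. Choose $t$ so large that
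the other sets form at most an $\varepsilon/2$ fraction of $F$. It remains
to bound the frequencies among the sets of kind (b).

For $a\in V$ this frequency is $\sum_i\cnt{a}{B_i}/M$, so (\ref{eq:list})
gives the first claim. Let $a\in U_j$. The sets with $I(Y)=\{j\}$ form a
fraction $|B_j|/M\le2^n/m\le\varepsilon/2$ of kind (b). Among the sets with
$I(Y)=\{i\}$, where $i\ne j$, the part $Y_j$ is uniformly distributed on
$D_j\setminus\{U_j\}$. It contains $a$ with probability
\[
\frac{\cnt{a}{D_j}-1}{N-1}\le\frac{\cnt{a}{D_j}}{N}\le\varphi(C).
\]
This gives the second claim. \qed
\end{proof}

Proposition \ref{prop:local} and the first claim of the lemma recover
Poonen's theorem, which we use freely below: $F_c$ is an FC-family if and
only if $\lambda(F_c)\ge1/2$, that is, if and only if some weight function
certifies it. The second claim controls all the remaining elements.

\begin{theorem}
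\label{thm:formula}
For every configuration $F_c$,
\[
\gamma(F_c)=\max\{\gamma,\ \lambda(F_c)\}.
\]
\end{theorem}
\begin{proof}
By definition $\gamma(F_c)\ge\gamma$, and $\gamma(F_c)\ge\lambda(F_c)$ by
Proposition \ref{prop:local}. Given $0<\varepsilon<1/2$, choose a
union-closed $C$ with $\varphi(C)\le\gamma+\varepsilon$. Since
$\gamma\le1/2$, we have $\varphi(C)<1$ and so $|C|\ge2$. Lemma
\ref{lem:transfer} gives
$\gamma(F_c)\le\max\{\gamma,\lambda(F_c)\}+2\varepsilon$. \qed
\end{proof}

\begin{theorem}
\label{thm:complete}
Let $F_c$ be a configuration that is not an FC-family, and let
$\ell\in\mathbb{N}$. The following are equivalent:
\begin{enumerate}
\item Frankl's conjecture holds;
\item $F_c$ is a weak FC-family;
\item every union-closed $F\supseteq F_c$ whose members outside
$\closure{F_c}$ all have more than $\ell$ elements is Frankl's.
\end{enumerate}
\end{theorem}
\begin{proof}
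Clearly 1 implies 2, and 2 implies 3. Suppose that $C$ is a counterexample
to the conjecture. Both $\varphi(C)$ and $\lambda(F_c)$ are less than
$1/2$. For small $\varepsilon$, the family of Lemma \ref{lem:transfer}
violates 3. \qed
\end{proof}

Statement 3 shows that it does not help to know, in addition, that the
family has no small members other than those generated by $F_c$.

\begin{corollary}
Frankl's conjecture is equivalent to its restriction to families that
contain a triple. More generally, let $c>4/9$. If every union-closed
family containing a triple has an element of frequency at least $c$, then
so does every union-closed family with a nonempty member.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:formula} and Example \ref{ex:49}, the hypothesis says
that $\max\{\gamma,4/9\}\ge c$. \qed
\end{proof}

\section{Checking Weights by Hand}
\label{sec:check}

To apply the dichotomy we need to decide whether certifying weights exist.
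We give a necessary condition and a sufficient one. Both concern the
\emph{link} of an element $r$, which is the family $\{A-r: r\in A\in
F_c\}$. The size of the link is the \emph{degree} of $r$.

\subsection{A Necessary Condition}

The following inequalities come from the test families used by Morris
\cite{morris}.

\begin{lemma}
\label{lem:nec}
Let $w$ certify $F_c$, and let $r\in V$.
\begin{enumerate}
\item If the link of $r$ consists of pairwise disjoint $(k-1)$-element
sets with union $L$, where $k\ge2$, then $(2^{k-1}-1)\,w(r)\le w(L)$.
\item If the link of $r$ consists of two pairs $\{y,x\}$ and $\{y,z\}$,
then $5w(r)\le3w(y)+w(x)+w(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ consist of the subsets of $V-r$ that contain no member of the
link, and let $B=\pow{V}\setminus\{Y+r:Y\in\Delta\}$. A set lies in $B$
exactly when it avoids $r$ or contains some $A\in F_c$ with $r\in A$.
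Hence $B\in\uce{F_c}$. Since $\pow{V}$ has share zero,
\[
0\le\bar w(B)=|\Delta|\Bigl(-w(r)+\sum_{a\ne r}
\bigl(1-2\varphi_a(\Delta)\bigr)w(a)\Bigr).
\]
Elements outside the union of the link have $\varphi_a(\Delta)=1/2$. In
the first case $\varphi_a(\Delta)=(2^{k-2}-1)/(2^{k-1}-1)$ for $a\in L$.
In the second case $\varphi_y(\Delta)=1/5$ and
$\varphi_x(\Delta)=\varphi_z(\Delta)=2/5$. \qed
\end{proof}

\subsection{A Sufficient Condition}

\begin{definition}
Fix a weight function $w$. A \emph{piece} is a family $G$ of one of the
following two types.
\begin{enumerate}
\item A \emph{block} consists of one set of $\ell\ge1$ elements, each of
weight $1$. Its \emph{value} is $\val(G)=\ell/(2^\ell-1)$.
\item A \emph{star} consists of $d\ge1$ pairs
$\{y,x_1\},\dots,\{y,x_d\}$, where $w(x_i)\ge w(y)/2$ for all $i$. Its
\emph{value} is
\[
\val(G)=\min\Bigl\{w(y),\
\frac{(2^d-1)\,w(y)+\sum_iw(x_i)}{2^d+1}\Bigr\}.
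\]
\end{enumerate}
For a real function $g$ on a power set, the \emph{drop} of $g$ along $a$
is
\[
\delta_ag=\sum_{Y\not\ni a}\bigl(g(Y)-g(Y+a)\bigr)^+ .
\]
\end{definition}

\begin{lemma}
\label{lem:piece}
Let $G$ be a piece with union $L$. If $g:\pow{L}\to\mathbb{R}_{\ge0}$
vanishes on every set containing a member of $G$, then
\[
\val(G)\sum_Yg(Y)\le\sum_{a\in L}w(a)\,\delta_ag.
\]
\end{lemma}
\begin{proof}
Each side is the integral over $s>0$ of the same expression for the
indicator of $\{Y:g(Y)>s\}$. So let $g$ be the indicator of a family $S$.
Call $(Y,a)$ an \emph{exit} if $Y\in S$ and $Y+a\notin S$, and give it
weight $w(a)$. We must show that the exits weigh at least $\val(G)\,|S|$
in total.

\smallskip
Suppose that $G$ is a block. Give the elements of $L$ independent uniform
times in $[0,1]$. Starting from each $Z\in S$, add the missing elements in
order of time. Each of these $|S|$ chains uses an exit, because $L\notin
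S$. The expected number of chains using a given exit $(Y,a)$ is at most
\begin{align*}
\sum_{Z\subseteq Y}\int_0^1u^{|Y\setminus Z|}(1-u)^{\ell-1-|Y|}\,du
&=\int_0^1(1+u)^{|Y|}(1-u)^{\ell-1-|Y|}\,du\\
&\le\int_0^1(1+u)^{\ell-1}\,du=\frac{2^\ell-1}{\ell}.
\end{align*}
Hence there are at least $\val(G)\,|S|$ exits.

\smallskip
Suppose that $G$ is a star. Put $\omega=w(y)$, $\Lambda=\sum_iw(x_i)$ and
$\theta=\val(G)\le\omega$. We also have $\theta\le\Lambda$. For $d=1$ this
holds because $\theta\le(\omega+\Lambda)/3$ and $\omega\le2\Lambda$, and
for $d\ge2$ because $\omega\le\Lambda$.

Every member of $S$ is either $\{y\}$ or a subset of
$\{x_1,\dots,x_d\}$. Let $S'$ consist of the members of the latter form,
and let $q=|S'|$. Each nonempty $Y\in S'$ has the exit $(Y,y)$, of weight
$\omega$. So does $\emptyset$, if $\emptyset\in S$ and $\{y\}\notin S$. If
$\{y\}\in S$, its exits weigh $\Lambda$. We are therefore done unless both
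$\emptyset$ and $\{y\}$ belong to $S$. In that case we need
\[
(q-1)\,\omega+\Lambda+e\ge(q+1)\,\theta,
\]
where $e$ is the weight of the exits $(Y,x_i)$ with $Y\in S'$.

If $q=2^d$, this follows from the definition of $\theta$. If $q=1$, it
follows from $e=\Lambda\ge\theta$. Otherwise $d\ge2$, and a chain from
$\emptyset$ to a subset of $\{x_1,\dots,x_d\}$ outside $S'$ shows that
$e\ge\omega/2$. Since $(q-2)\omega\ge(q-2)\theta$, it suffices to have
$3\omega/2+\Lambda\ge3\theta$. For $d\ge3$ this holds because
$\Lambda\ge3\omega/2$. For $d=2$ we have $\Lambda\ge\omega$, and so
$3\theta\le(9\omega+3\Lambda)/5\le3\omega/2+\Lambda$. \qed
\end{proof}

The next proof compares the edges of the cube that enter a union-closed
family with those that leave it. This way of counting, and the use of the
largest member below a given set, are familiar from the work of Karpas
\cite{karpas} and of Balla, Bollob\'as and Eccles \cite{bbe}.

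\begin{lemma}
\label{lem:suff}
Suppose that the link of each $r\in V$ contains pieces whose unions are
pairwise disjoint and whose values add up to at least $w(r)$. Then $w$
certifies $F_c$.
\end{lemma}
\begin{proof}
Fix $B\in\uce{F_c}$. Among the sets $Y\subseteq V-a$, let $\inn_a$ count
those with $Y\notin B$ and $Y+a\in B$, and let $\out_a$ count those with
$Y\in B$ and $Y+a\notin B$. Then
\[
\bar w(B)=\sum_{a\in V}w(a)\,(\inn_a-\out_a).
\]

If $X\subseteq V$ contains a member of $B$, let $X^\circ$ be the largest
such member. For $Z\in B$ put $\Gamma(Z)=\{X:X^\circ=Z\}$. If
$X\in\Gamma(Z)$, then every set between $Z$ and $X$ is in $\Gamma(Z)$. For
$r\notin Z$ put $c_r(Z)=\cnt{r}{\Gamma(Z)}$. Define
\[
f_r(X)=\begin{cases}
1/c_r(X^\circ)&\text{if $X^\circ$ is defined and $r\in X\setminus X^\circ$,}\\
0&\text{otherwise.}
\end{cases}
\]
Since $c_r(Z)>0$ exactly when $Z+r\notin B$, we have
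$\sum_Xf_r(X)=\out_r$.

If $r\in A\in F_c$ and $A\subseteq X$, then $f_r(X)=0$. Indeed, when
$X^\circ$ is defined we have $X^\circ\cup A\in B$, so $r\in X^\circ$. Also
$f_r(X)=0$ when $r\notin X$. Thus $f_r$ vanishes on every set that
contains a member of the link of $r$. For each of the given pieces, with
union $L$, apply Lemma \ref{lem:piece} to the functions $Y\mapsto
f_r(K\cup Y)$, where $K\subseteq V\setminus L$. Summing over $K$ and over
the pieces gives
\begin{equation}
\label{eq:out}
w(r)\,\out_r\le\sum_{a\ne r}w(a)\,\delta_af_r .
\end{equation}
We will show that
\begin{equation}
\label{eq:in}
\sum_{r\ne a}\delta_af_r\le\inn_a\qquad(a\in V).
\end{equation}
Summing (\ref{eq:out}) over $r$ then gives $\bar w(B)\ge0$.

\smallskip
Fix $a$, and consider a pair $(r,X)$ with $a\notin X$ and $f_r(X)>0$. Put
$Z=X^\circ$ and $Z'=(X+a)^\circ\supseteq Z$.

First suppose that $r\notin Z'$. The map $W\mapsto Z\cup(W\setminus Z')$
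is injective on $\Gamma(Z')$. A member of $B$ inside $Z\cup(W\setminus
Z')$ lies in $W$, hence in $Z'$, and hence in $Z$. So the map takes values
in $\Gamma(Z)$. It keeps the element $r$, and therefore $c_r(Z')\le
c_r(Z)$. Thus $f_r(X+a)\ge f_r(X)$, and the pair contributes nothing to
(\ref{eq:in}).

Next suppose that $r\in Z'$. Then $a\in Z'$, since otherwise $Z'\subseteq
X$ and $Z'=Z$. The set $Y=Z'-a$ satisfies $Z+r\subseteq Y\subseteq X$.
Hence $Y^\circ=Z\ne Y$, so $Y\notin B$, and $Y$ is counted by $\inn_a$.
Charge the contribution $f_r(X)$ of the pair to $Y$.

It remains to bound the total charge on one such $Y$. Put $Z=Y^\circ$ and
$j=|Y\setminus Z|\ge1$, and let $p$ be the number of sets in $\Gamma(Z)$
that contain $Y$. Every pair $(r,X)$ charged to $Y$ has $r\in Y\setminus
Z$ and $X$ among these $p$ sets. Deleting arbitrary subsets of
$(Y\setminus Z)-r$ from the $p$ sets gives $2^{j-1}p$ distinct members of
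$\Gamma(Z)$ containing $r$. So $c_r(Z)\ge2^{j-1}p$, and the charge on $Y$
is at most $jp/(2^{j-1}p)\le1$. This proves (\ref{eq:in}). \qed
\end{proof}

\section{Uniform Families}
\label{sec:uniform}

\begin{definition}
A family is \emph{$k$-uniform} if all its members have $k$ elements. It is
\emph{linear} if any two members share at most one element. Its
\emph{incidence graph} joins each member to its elements.
\end{definition}

\begin{lemma}
\label{lem:regular}
Let $F_c$ be linear and $k$-uniform, with $k\ge2$, and let every element
of $V$ have degree $d$. Then $F_c$ is an FC-family if and only if
$d(k-1)\ge2^{k-1}-1$.
\end{lemma}
\begin{proof}
For $w\equiv1$, each link consists of $d$ disjoint blocks of value
$(k-1)/(2^{k-1}-1)$, so Lemma \ref{lem:suff} gives sufficiency. For
necessity, apply Lemma \ref{lem:nec} to an element of largest weight. \qed
\end{proof}

\begin{theorem}
\label{thm:infinite}
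For every $k\ge4$ and $s\ge2$ there is a $k$-uniform FC-family in which no
subfamily of at most $s$ sets is an FC-family. Consequently, there are
infinitely many nonisomorphic minimal $k$-uniform FC-families.
\end{theorem}
\begin{proof}
Put $D=2^{k-1}-1$ and $d=\lceil D/(k-1)\rceil$, so that $(d-1)(k-1)\le
D-1$. For all $d,k\ge2$ there are finite bipartite graphs of arbitrarily
large girth with all degrees $d$ on one side and all degrees $k$ on the
other \cite{flsuw}. Take one of girth greater than $2s$ as the incidence
graph of a $k$-uniform family. This family is linear, and it is an
FC-family by Lemma \ref{lem:regular}.

Let $F_c$ be a nonempty subfamily of at most $s$ sets. Its incidence graph
is a forest. Root each tree at an element, and put $v(r)=(2/5)^h$ for an
element $r$ at distance $2h$ from its root. Let $L_r$ be the union of the
link of $r$ in $F_c$. If $r$ is not a root, then $L_r$ contains one
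element nearer to the root, $k-2$ elements at the same distance, and at
most $D-1$ farther elements. As $k\ge4$,
\[
\frac{v(L_r)}{v(r)}\le\frac52+(k-2)+\frac25(D-1)<D.
\]
If $r$ is a root, this ratio is at most $\frac25(D+k-2)<D$.

Suppose that $w$ certifies $F_c$, and choose $r$ maximizing $w(r)/v(r)$.
Then $w(r)>0$ and $w(L_r)\le w(r)\,v(L_r)/v(r)<D\,w(r)$, contrary to Lemma
\ref{lem:nec}. So $F_c$ is not an FC-family. Every minimal FC-subfamily of
the original family therefore has more than $s$ sets. \qed
\end{proof}

\section{FC-families of Triples Classified}
\label{sec:triples}

For triples, in contrast, the list of minimal FC-families is finite.

\begin{definition}
The \emph{intersection graph} of a family of triples joins two triples
when they meet. The \emph{components} of the family are those of this
graph. Suppose that no element has degree more than $2$. If the
intersection graph is a path or a cycle, and the successive intersections
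along it have sizes $i_1,\dots,i_s$, we denote the family by
$P(i_1,\dots,i_s)$ or $C(i_1,\dots,i_s)$, respectively. This determines
the family up to isomorphism. The seven \emph{short paths} are a single
triple and
\[
P(1),\quad P(2),\quad P(1,1),\quad P(2,1),\quad P(1,1,1),\quad P(2,1,1).
\]
\end{definition}

In Table \ref{tab:17}, $012$ stands for $\{0,1,2\}$, the letter $t$ stands
for $10$, and weights are listed in the order $w(0),w(1),\dots$

\begin{table}[t]
\centering
\begin{tabular}{r@{\ }|@{\ }l@{\ }|@{\ }l@{\ }|@{\ }l}
 & shape & $F_c$ & $w$\\\hline
1 & common element & $012,013,023$ & $1,1,1,1$\\
2 & common element & $012,013,014$ & $3,3,2,2,2$\\
3 & common element & $012,013,024$ & $10,9,9,6,6$\\
4 & common element & $012,013,045$ & $10,8,6,6,5,5$\\
5 & common element & $012,034,056$ & $2,1,1,1,1,1,1$\\\hline
6 & $C(1,1,1)$ & $012,234,450$ & degree\\
7 & $C(2,1,1)$ & $012,013,234$ & degree\\
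8 & $C(1,1,1,1)$ & $012,234,456,670$ & degree\\
9 & $C(2,1,1,1)$ & $012,013,345,256$ & degree\\
10 & $C(2,1,2,1)$ & $012,013,345,245$ & degree\\
11 & $C(1,1,1,1,1)$ & $012,234,456,678,890$ & degree\\
12 & claw & $012,034,156,278$ & degree\\
13 & $P(1,2,1)$ & $245,012,013,367$ & degree\\\hline
14 & $P(2,1,2)$ & $013,012,245,456$ & $3,3,4,2,3,3,2$\\
15 & $P(2,1,1,2)$ & $013,012,245,567,678$ & $7,7,10,4,6,10,7,7,4$\\
16 & $P(2,1,1,1)$ & $013,012,245,567,789$ & $7,7,10,4,6,10,6,8,4,4$\\
17 & $P(1,1,1,1)$ & $012,234,456,678,89t$ & $7,7,14,10,18,12,18,10,14,7,7$
\end{tabular}
\medskip
\caption{The minimal FC-families of triples, with weights. All rows except
11 and 17 are FC-families by earlier results
\cite{poonen,vaughan1,vaughan2,morris,mzv,pulaj2}.}
\label{tab:17}
\end{table}

\begin{lemma}
\label{lem:table}
Every family in Table \ref{tab:17} is certified by the given weights.
\end{lemma}
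\begin{proof}
We apply Lemma \ref{lem:suff}. Weights within a triple differ by a factor
of at most $2$. So any pairs in a link that share an element form a star,
and a single pair $\{x,y\}$ is a star of value $(w(x)+w(y))/3$.

Consider rows 6--13, where each element is weighted by its degree. The
link of an element of degree $1$ is a pair containing an element of degree
$2$, so its value is at least $1$. The link of an element of degree $2$ is
of one of two forms. It may be a star on three elements of degree $2$, of
value $2$. Or it may consist of two disjoint pairs that together contain
at least two elements of degree $2$, of total value at least $2$.

In the other rows, take as pieces the connected components of each link,
viewed as a graph. There are two exceptions, both for the element $0$. In
row 1 take the star $\{12,13\}$, and in row 3 take the pairs $13$ and
$24$. The total values, listed in the same order as the weights, are as
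follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r@{\ }|@{\ }l@{\qquad}r@{\ }|@{\ }l}
1 & $1,1,1,1$ & 14 & $3,3,4,2,3,3,2$\\
2 & $3,3,2,2,2$ & 15 & $7,7,10,\frac{14}3,\frac{20}3,10,7,7,\frac{14}3$\\
3 & $10,9,9,\frac{19}3,\frac{19}3$ & 16 & $7,7,10,\frac{14}3,\frac{20}3,10,6,8,4,4$\\
4 & $\frac{158}{15},\frac{42}5,6,6,5,5$ & 17 & $7,7,14,\frac{32}3,18,12,18,\frac{32}3,14,7,7$\\
5 & $2,1,1,1,1,1,1$ & &
\end{tabular}
\end{center}
Each entry is at least the corresponding weight. \qed
\end{proof}

\begin{lemma}
\label{lem:structure}
If a family of triples contains no copy of a family in Table
\ref{tab:17}, then each of its components is a short path.
\end{lemma}
\begin{proof}
There are five graphs with three edges and no isolated vertices, and they
are the links of $0$ in rows 1--5. So every degree is at most $2$, and the
intersections of a triple with the other triples are pairwise disjoint.
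Three pairwise intersecting triples would now form row 6 or 7. If a triple
met three others, these would therefore be pairwise disjoint, giving
row 12. Hence the intersection graph of a component is a path, or a cycle
of length at least four. Two successive intersections cannot both have
size $2$.

A cycle of length four is one of rows 8--10. In a longer cycle, an
intersection of size $2$ gives row 13. If all its intersections have size
$1$, the cycle is row 11 or contains row 17.

So the component is a path. By row 13, only its first and last
intersections can have size $2$. Five successive triples would form row
15, 16 or 17, so there are at most four. After row 14 is excluded, the
short paths remain. \qed
\end{proof}

\begin{lemma}
\label{lem:short}
A family of triples whose components are all short paths is not an
FC-family.
\end{lemma}
\begin{proof}
By adding triples that use new elements, we can enlarge every component to
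$P(1,1,1)$ or $P(2,1,1)$. It suffices to treat the enlarged family. We
show that the inequalities of Lemma \ref{lem:nec} force a certifying $w$
to vanish on each component. Write $w_a$ for $w(a)$.

Consider an end of a path formed by $\{r,x,y\}$ and $\{y,u,v\}$, where
$x,u,v$ have degree $1$. The inequalities at $u$ and $v$ add up to
$w_u+w_v\le w_y$. The inequality at $y$ then gives $2w_y\le w_r+w_x$, and
the one at $x$ is $3w_x\le w_r+w_y$. Adding four times the former to three
times the latter yields
\begin{equation}
\label{eq:end}
w_x+w_y\le\tfrac75w_r .
\end{equation}
In particular, if $w_r=0$ then $w$ vanishes on this end.

In $P(1,1,1)$, two such ends meet in the middle element $r$. The
inequality at $r$ gives $3w_r\le\frac{14}5w_r$. So $w_r=0$, and $w$
vanishes on the component.

In $P(2,1,1)=\{013,012,245,567\}$, the inequalities at $0$ and $1$ add up
to $w_0+w_1\le w_2+w_3$, and the one at $3$ is $3w_3\le w_0+w_1$. Hence
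$w_0+w_1\le\frac32w_2$. With (\ref{eq:end}), the inequality at $2$ gives
$3w_2\le(\frac32+\frac75)w_2=\frac{29}{10}w_2$. So $w_2=0$, and again $w$
vanishes on the component. \qed
\end{proof}

The classification now follows.

\begin{theorem}
\label{thm:triples}
For a nonempty family $F_c$ of triples, the following are equivalent:
\begin{enumerate}
\item $F_c$ is an FC-family;
\item some component of $F_c$ is not a short path;
\item $F_c$ contains a copy of one of the seventeen families in Table
\ref{tab:17}.
\end{enumerate}
Up to isomorphism, these seventeen are exactly the minimal FC-families of
triples. If the three conditions fail, then Frankl's conjecture for the
families containing $F_c$ is equivalent to the whole conjecture.
\end{theorem}
\begin{proof}
Lemma \ref{lem:short} shows that 1 implies 2, Lemma \ref{lem:structure}
that 2 implies 3, and Lemma \ref{lem:table} that 3 implies 1. Deleting any
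triple from a row of the table leaves only short paths as components, so
each row is minimal. The last claim is Theorem \ref{thm:complete}. \qed
\end{proof}

In particular, every connected family of at least five triples is an
FC-family. Also, each short path has at least twice as many elements as
triples, so more than $n/2$ triples on $n$ elements always form an
FC-family. This gives a computer-free proof of the theorem of Pulaj
\cite{pulaj2}, which includes the uniform $533$-, $634$- and
$734$-families of \cite{mzv}.

\section{Conclusions and Further Work}
\label{sec:concl}

Either Frankl's conjecture is true and every configuration is a weak
FC-family, or the weak FC-families are exactly those certified by weights.
In both cases, a proof of the conjecture for the families containing one
uncertified configuration, however large, would prove it in general. For
triples the certified configurations are now known explicitly. For sets of
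any fixed larger size they cannot be described by finitely many
subfamilies.

We have not proved the conjecture or improved the bounds on $\gamma$. The
reduction also enlarges the ground set. It therefore does not restrict
arguments that use a bound on the number of elements, as in \cite{vz}, or
the minimality of a counterexample. It would be interesting to know
whether a counterexample with the fewest elements can contain a triple.
The proofs given here have not been checked in a proof assistant, and
adding them to the formalization of \cite{mzv} is a natural next step.

\end{document}
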